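\documentclass[11pt]{article}

\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{cite}
\usepackage[unicode]{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}

\newcommand{\Nats}{\mathbb{N}}
\newcommand{\Ints}{\mathbb{Z}}
\newcommand{\Reals}{\mathbb{R}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Ob}{\mathcal{O}}
\newcommand{\St}{\mathcal{S}}
\newcommand{\PM}{\mathcal{P}}
\newcommand{\Bl}{\mathcal{B}}
\DeclareMathOperator{\E}{E}

\begin{document}

\title{Reinforcement learning without resets using incomplete models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An agent interacts with an arbitrary environment along a single unbroken trajectory. It is given countably many ways of summarizing the past by a finite state. None of the summaries needs to be Markovian, but some may obey an unknown \emph{incomplete} model, which confines the next state and reward to a set of distributions and leaves the choice within the set to an unobserved adversary. We construct a polynomial time agent that competes with the long-term reward guaranteed by every such model. For a model with $n$ states and bounded bias span, its regret after $T$ steps is $(n\log T)^{O(\log n)}\sqrt{T}$. The exponent of $T$ is optimal, and we assume no episodes, no mixing and no bound on the number of options open to the adversary. The main ingredient is a quasi-polynomial cutting method for Bellman inequalities. Unlike the recent algorithms for mean-payoff games, it never evaluates the Bellman operator, and only needs to be shown one violated inequality at a time, chosen adversarially.
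\end{abstract}

\textbf{keywords:} reinforcement learning, Knightian uncertainty, stochastic games, average reward, tropical convexity

\section{Introduction}

A learner that is simpler than its environment cannot hope to model it completely. Kosoy \cite{Kosoy} proposed to use \emph{incomplete models} instead, that is, convex sets of environments, and constructed a forecaster that eventually conforms to every true member of a countable family of them. Two attractions of that theorem are that the environment may be arbitrarily complex and that the forecasts concern the long term. However, the forecaster takes no actions, comes with no rate of convergence, and is not an algorithm. Since the reason for using incomplete models is computational, one would like to know whether an \emph{efficient} agent can turn them into long-term reward, and how quickly.

For incomplete models with finitely many states, the earlier answers are mostly of two kinds.

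\begin{itemize}
\item In the \emph{episodic} setting, the state is reset after a fixed number of steps. Tian et al.\ \cite{Tian} obtained regret of order $T^{2/3}$. Appel and Kosoy \cite{AppelKosoy} obtained $\sqrt{T}$ without computational efficiency, and Liu et al.\ \cite{Liu} recently obtained $\sqrt{T}$ in the simultaneous-move formulation of \cite{Tian}.
\item In the \emph{continuing} setting, the agent is given extra information. It knows the uncertainty sets in \cite{Lim}. It observes the adversary's actions in \cite{Wei}, where the regret is of order $\sqrt{T}$ under an ergodicity assumption and $T^{2/3}$ under a weaker reachability assumption.
\end{itemize}

Episodic bounds do not transfer to the continuing setting without loss. Cutting time into blocks of length $H$ costs an amount of order $T/H$, while the episodic bounds grow polynomially with $H$, so the resulting exponent exceeds $1/2$.

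We treat the continuing setting with unknown uncertainty sets and a hidden, adaptive adversary. Our main result is a single polynomial time agent whose regret is $\sqrt{T}$, up to logarithms, against every true model over a countable family of state spaces. The factor in front of $\sqrt{T}$ is quasi-polynomial in the number of states. We know of no earlier efficient agent that attains the exponent $1/2$ in this generality. We do not obtain a factor polynomial in the number of states, and this remains open.

The agent uses gamblers with finite budgets, in the spirit of \cite{Garrabrant,Kosoy}. It posts a price for every state. Each state has a gambler, who pays the price of that state, chooses the action, and collects the reward and the price of the next state. The gamblers run adversarial bandit algorithms, as in V-learning \cite{Bai}. While they all stay solvent, the agent earns what it was aiming for. A bankruptcy is expensive, and reveals that one Bellman inequality fails at the current prices. Everything therefore depends on finding good prices after few bankruptcies.

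This search problem contains the solution of mean-payoff games \cite{AGG}. These games, and more generally fixed points of contractions in the maximum norm, were shown to be solvable with polynomially many evaluations \cite{CLY}, and recently in quasi-polynomial time \cite{OpenAI,SoleymaniFarina} and then in polynomial time (see the statement in \cite[Lemma 4]{LuXiaoFang}). Those algorithms evaluate the operator in every coordinate. Our agent cannot do so. The environment decides which failure to reveal, and a solvent gambler proves nothing, since the adversary may have been lenient or may have avoided its state. Our main technical result is that such one-sided information suffices for a quasi-polynomial search.

The search is recursive, and it trades two weight functions against each other so that their product grows. This device is not ours. It is a descendant of the two precision parameters of Parys \cite{Parys}, and we know the weighted form from the quasi-polynomial algorithms for mean-payoff games \cite{OpenAI}. What we add is a way of running many searches on the same stream of failures, and a memory of price differences that replaces the missing evaluations. The analysis of this memory is reminiscent of mistake bounds for disjunctions \cite{Littlestone}.

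The paper is organized as follows. Section~\ref{sec:results} gives the definitions and states the two theorems. Appendix~\ref{sec:guards} constructs the price search. Appendix~\ref{sec:gamblers} introduces the gamblers and shows how to pursue a given reward rate. Appendix~\ref{sec:main} chooses the rate and proves the main theorem. Appendix~\ref{sec:examples} justifies one of the examples.

\section{Results}
\label{sec:results}

We write $\PM(X)$ for the set of probability measures on $X$, and $\log$ for the logarithm to base 2. Inequalities between vectors are coordinatewise, and a scalar added to a vector is added to every coordinate.

Let $\Ac$ be a finite set of actions, $\Ob$ a countable\footnote{Countability only serves to avoid questions of measurability.} set of observations and $r:\Ob\to[0,1]$ the reward function. A \emph{history} is an element of $(\Ac\times\Ob)^*$. An \emph{environment} $\mu$ assigns a distribution $\mu(h,a)\in\PM(\Ob)$ to every history $h$ and action $a$. An \emph{agent} assigns a distribution over actions to every history. Together they generate a random sequence $a_0o_0a_1o_1\ldots$, and we denote $r_t:=r(o_t)$. The environment is chosen after the agent, so it can react to the agent's current mixed action as well as to the past.

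\begin{definition}
A \emph{state map} is a mapping $\phi$ from histories to a finite set $\St$ with at least two elements. An \emph{incomplete model} $M$ over $\phi$ assigns to each $s\in\St$ a non-empty set $M(s)$ of mappings $q:\Ac\to\PM([0,1]\times\St)$. The environment $\mu$ \emph{satisfies} $M$ when for every history $h$, the mapping
\[
a\mapsto\text{the law of }\bigl(r(o),\phi(hao)\bigr)\text{ for }o\sim\mu(h,a)
\]
belongs to $M(\phi(h))$.
\end{definition}

When the sets $M(s)$ are convex, the environments that satisfy $M$ form a convex set, so this is an interactive version of the notion in \cite{Kosoy}. The \emph{Bellman operator} of $M$ acts on functions $V:\St\to\Reals$ by
\begin{equation}
(\Bl_MV)(s):=\max_{\pi\in\PM(\Ac)}\ \inf_{q\in M(s)}\ \E_{a\sim\pi,\ (r,s')\sim q(a)}\bigl[r+V(s')\bigr].
\end{equation}
The maximum is attained by upper semicontinuity.

\begin{definition}
\label{def:guarantee}
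$M$ \emph{guarantees} the rate $g\in\Reals$ \emph{with span} $D$ when there is $V:\St\to[0,D]$ such that $\Bl_MV\geq V+g$.
\end{definition}

In this case, an agent that knows $M$ can secure expected reward $gT-D$ in $T$ steps, in every environment that satisfies $M$. Looking at a maximizer of $V$ shows that $g\leq1$.

\begin{example}
Consider a zero-sum stochastic game on $\St$ in which we do not see the opponent's actions. Let $M(s)$ consist of the laws induced at $s$ by the opponent's mixed actions. Every strategy of the opponent yields an environment that satisfies $M$. If the equation $\Bl_MV=V+g$ has a solution, then $g$ is the long-run average value of the game, $V$ is called its bias, and $M$ guarantees $g$ with span $\max V-\min V$. Robust Markov decision processes are the case where $M(s)$ is a product over actions. Ordinary ones are the case where it is a singleton.
\end{example}

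\begin{example}
\label{exm:communicating}
Suppose that the agent can force a visit to any state within expected time $D$, in the following sense. For each $s^*\in\St$ there is $H:\St\to[0,D]$ with $H(s^*)=0$, such that at each $s\neq s^*$ some mixed action ensures $\E[H(s')]\leq H(s)-1$ for all $q\in M(s)$. Then $\Bl_MV=V+g$ has a solution with $V:\St\to[0,D]$. The proof is in Appendix~\ref{sec:examples}.
\end{example}

\begin{example}
Take any environment and any state map, and let $M(s)$ consist of all the laws that occur at histories with state $s$. Then the environment satisfies $M$. Thus every state map gives a true model, and a good state map is one whose model guarantees a high rate.
\end{example}

We can now state the main result.

\begin{theorem}
\label{thm:main}
There is an absolute constant $C$ with the following property. For each $k\geq1$ let $\phi_k$ be a state map with $n_k$ states, and let $\delta\in(0,\frac12)$. Then there is an agent such that in every environment $\mu$, with probability at least $1-\delta$,
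\begin{equation}
\label{eqn:main}
gT-\sum_{t<T}r_t\ \leq\ k^2D^4\,|\Ac|\ln\frac{|\Ac|}{\delta}\cdot(n_k\log T)^{C\log n_k}\sqrt{T}
\end{equation}
holds simultaneously for all $T\geq2$, all positive integers $k,D$, and all $g$ such that $\mu$ satisfies some model over $\phi_k$ which guarantees $g$ with span $D$. Given access to the numbers $n_k$, the first $T$ steps of the agent require $T^{O(1)}$ arithmetic operations and at most $2T$ evaluations of state maps.
\end{theorem}

The agent is not told the model, the rate, the span or the time horizon. The exponent in its running time is an absolute constant. The exponent $1/2$ in \eqref{eqn:main} cannot be improved even for two-armed bandits \cite{Auer}. We have made no effort to optimize $C$ or the powers of $k$, $D$ and $|\Ac|$.

Theorem~\ref{thm:main} rests on the following deterministic statement. Denote
\begin{equation}
Q(n,L):=(4nL)^{35\lceil\log n\rceil+7}.
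\end{equation}

\begin{theorem}
\label{thm:search}
Let $|\St|=n\geq2$ and $N=2^L$ with $L$ a positive integer. There is a deterministic algorithm that repeatedly posts a vector $x\in\{0,\ldots,N\}^\St$ and receives an arbitrary reply $j\in\St$, with the following properties.
\begin{enumerate}[i.]
\item It stops after at most $Q(n,L)$ replies and $Q(n,L)^{O(1)}$ operations.
\item When it stops, for every $V\in\Ints^\St$ with $N/2<V\leq N$, there has been a post $x$ whose reply $j$ maximizes $V-x$.
\end{enumerate}
\end{theorem}

To see the connection, let $\Bl$ be any monotone operator that commutes with the addition of constants, and suppose that $\Bl V\geq V$. If $j$ maximizes $V-x$, then $x\geq V-(V_j-x_j)$, and hence $(\Bl x)_j\geq x_j$. So a violated inequality is never at a maximizer of $V-x$. Suppose that we answer each post by naming a violated inequality. If $V$ is an integer vector in the indicated range, the algorithm cannot stop, and it must therefore reach a post at which nothing is violated. In geometric terms, Theorem~\ref{thm:search} is a cutting method for tropically convex sets given by a separation oracle.

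The obvious method is to lower the named coordinate by one each time. It can need a number of replies proportional to $N$, and $N$ has to grow as a power of $T$. The logarithmic dependence on $N$ in Theorem~\ref{thm:search} is what produces the optimal exponent in Theorem~\ref{thm:main}.

The appendices contain the proofs.

\appendix

\section{Appendix: Guards}
\label{sec:guards}

In this section we prove Theorem~\ref{thm:search}. The set $\St$ and the integers $n,L$ are fixed throughout. The letters $V,U$ denote vectors with entries in $\Ints\cup\{-\infty\}$. Given $O\subseteq\St$, the vector $V|_O$ agrees with $V$ on $O$ and equals $-\infty$ elsewhere. Given $\alpha:\St\to(0,\infty)$, we denote $\alpha(O):=\sum_{j\in O}\alpha_j$.

\begin{definition}
An \emph{objection} is a pair $(x,j)\in\Ints^\St\times\St$. It \emph{refutes} $V$ when
\[
V_j-x_j=\max_{j'\in\St}\,(V_{j'}-x_{j'})\geq0.
\]
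\end{definition}

\begin{lemma}
\label{lmm:closure}
Suppose that $(x,j)$ does not refute $V$.
\begin{enumerate}[a.]
\item If $x'\leq x$ and $x'_j=x_j$, then $(x',j)$ does not refute $V$.
\item If $c\geq0$ is an integer and $O\supseteq\{j'\mid V_{j'}-c>x_{j'}\}$, then $(x,j)$ does not refute $(V-c)|_O$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $(x',j)$ refutes $V$, then $V_j-x_j\geq0$ and $V_j-x_j\geq V_{j'}-x'_{j'}\geq V_{j'}-x_{j'}$ for all $j'$, so $(x,j)$ refutes $V$.

If $(x,j)$ refutes $(V-c)|_O$, then $V_j-c-x_j$ is non-negative and is at least $V_{j'}-c-x_{j'}$ for all $j'\in O$. For $j'\notin O$ the latter quantity is non-positive. So again $(x,j)$ refutes $V$.
\end{proof}

A \emph{procedure} is a deterministic process that at each moment has a \emph{quote} $x\in\Ints^\St$. It can be handed a state $j$, in which case we say that it has received the objection $(x,j)$, and it may then change its quote. A vector \emph{survives} in the procedure when none of the objections received so far refutes it.

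The \emph{join} of a collection of procedures, called its members, quotes the coordinatewise maximum of $0$ and the members' quotes. It can only be handed a state $j$ at which its quote is positive, and it hands $j$ on to the first member that attains the maximum in coordinate $j$. By Lemma~\ref{lmm:closure}a, a vector that survives in the join survives in every member. This allows us to split the possible vectors into classes and assign a member to each class.

\begin{definition}
\label{def:guard}
Let $W\leq2^L$ be a power of two, $f\in\Ints^\St$ and $\alpha,\beta:\St\to(0,\infty)$. A \emph{guard} of width $W$, floor $f$, weights $(\alpha,\beta)$ and cost $Q$ is a procedure whose quotes satisfy $f\leq x\leq f+W$, which can be handed any state $j$ with $x_j>f_j$, and which has the following properties.
\begin{enumerate}[i.]
\item (Safety) Suppose that $V\leq f+W$ survives, and that either $W=1$ or $\alpha(\{j\mid V_j>f_j\})\leq1$. Then the current quote satisfies $x\geq V-W/2$.
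\item (Cost) If the set $J$ of states handed to the procedure so far satisfies $\beta(J)\leq1$, then it has received at most $Q$ objections.
\end{enumerate}
\end{definition}

Increasing $\alpha$ makes the task easier, because fewer vectors have to be protected. Increasing $\beta$ also makes it easier, because fewer states can be named.

\begin{proposition}
\label{prp:guard}
Let $d\geq0$ be an integer, and suppose that $\alpha_j\beta_j>(3/4)^d$ for all $j$. Then for every width and floor there is a guard with weights $(\alpha,\beta)$ and cost $Q_d:=(4nL)^{7(d+1)}$.
\end{proposition}

The proof takes up most of this section. Refutation is unaffected by adding the same vector to $V$ and $x$, so it is enough to construct guards with floor $0$. Let $\kappa$ be the power of two with $4L\leq\kappa<8L$. There are two easy cases.

If $W\leq\kappa$, start from the quote $W$ and lower $x_j$ by one whenever $j$ is named. If $V\leq x$ and $(x,j)$ does not refute $V$, then $V_j\leq x_j-1$. So every surviving $V\leq W$ satisfies $V\leq x$ at all times, whatever the weights. The cost is $n\kappa\leq Q_0$. In particular, this settles $W=1$.

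If $W>\kappa$ and $d=0$, always quote $x_j=0$ where $\alpha_j>1$, and $x_j=W$ elsewhere. Safety is immediate. Any state that can be named has $\alpha_j\leq1$ and hence $\beta_j>1$, so the cost is $0$.

From now on we assume that $W>\kappa$ and $d\geq1$, and that the proposition holds for $d-1$. We will use guards for which every product $\alpha_j\beta_j$ has been multiplied by $4/3$, and we call them \emph{subguards}. They have cost $Q_{d-1}$. First, we show how narrow guards can be used to cover a long distance.

\begin{definition}
A \emph{descent} is specified by a width $w$, a pair of weights, a starting point $u^0\in\Ints^\St$, and sets $Z_j\subseteq\Ints$ of \emph{allowed values}, each containing all non-positive integers. It maintains a \emph{ceiling} $u$, initially $u^0$, and a guard with the given weights, width $w$ and floor $u-w$. Its quote $x$ is the quote of this guard. When handed $j$, it hands $j$ to the guard if $x_j>u_j-w$. Otherwise it \emph{moves}: it replaces $u_j$ by the largest element of $Z_j$ that is at most $u_j-w/2$, and starts a new guard.
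\end{definition}

\begin{lemma}
\label{lmm:descent}
Consider a descent with weights $(\alpha',\beta')$ and a surviving vector $V\leq u^0$ whose finite entries are allowed values. Call a ceiling $u$ \emph{light} when $w=1$ or $\alpha'(\{j\mid V_j>u_j-w\})\leq1$. If all earlier ceilings were light, then the current ceiling satisfies $V\leq u$. If the current ceiling is light as well, then $x\geq V-w/2$.
\end{lemma}

\begin{proof}
If $V\leq u$ and $u$ is light, safety gives $x\geq V-w/2$. At a move we have $x_j=u_j-w$, so $V_j\leq u_j-w/2$. Since $V_j$ is allowed or equals $-\infty$, it is at most the new $u_j$. The claim follows by induction on the number of moves.
\end{proof}

Denote $w_0:=W/\kappa$, $K:=\log w_0$ and $w_\ell:=2^{-\ell}w_0$. Thus $1\leq K\leq L$ and $w_K=1$. Our guard is a join whose members are of three kinds, and are added and removed over time.

\medskip\noindent\textbf{The scout.} This is a single descent with width $w_0$, weights $(\frac43\alpha,\beta)$ and starting point $W$, with all integers allowed. Whenever it adopts a ceiling, including the first one, we add to the join a tracker based at that ceiling.

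\medskip\noindent\textbf{Reserves.} The \emph{reserve} of a set $F\subseteq\St$ is a subguard with width $W$, floor $0$ and weights
\begin{equation}
(\alpha^F_j,\beta^F_j):=\begin{cases}(2\alpha_j,\ \tfrac23\beta_j)&\text{if }j\in F,\\[2pt](\tfrac23\alpha_j,\ 2\beta_j)&\text{if }j\notin F.\end{cases}
\end{equation}
Reserves are added by trackers and are never removed. For every $O\subseteq\St$ we have
\begin{equation}
\label{eqn:reserve}
\alpha^F(O)=\tfrac23\alpha(O)+\tfrac43\alpha(O\cap F),\qquad\beta^F(O)=\tfrac23\beta(O)+\tfrac43\beta(O\setminus F).
\end{equation}

\medskip\noindent\textbf{Trackers.} The \emph{tracker} based at $y^0$ keeps a finite set $\Lambda(j,s)\subseteq\Ints$ of \emph{marks} for each pair of states. These sets are initially empty and only grow. The tracker performs $n^2K+1$ \emph{passes}, after which it is removed from the join. A pass begins by setting $y:=y^0$, and consists of \emph{stages} $i=1,\ldots,K$. Stage $i$ starts new descents $\Delta_0,\ldots,\Delta_i$, as follows.
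\begin{itemize}
\item For $\ell<i$, the descent $\Delta_\ell$ has width $w_\ell$, weights $(\alpha,\frac43\beta)$ and starting point $y-3w_i$.
\item The descent $\Delta_i$ has width $w_i$, weights $(\frac43\alpha,\beta)$ and starting point $y$.
\item In $\Delta_0$ all integers are allowed. For $\ell\geq1$, a positive integer $t$ is allowed for $j$ in $\Delta_\ell$ exactly when
\begin{equation}
\label{eqn:allowed}
|t-y_s-m|\leq11w_\ell\quad\text{for some }s\in\St\text{ and }m\in\Lambda(j,s).
\end{equation}
\end{itemize}
The quote $x$ of the tracker is the quote of the join of these descents. The stage also maintains a set $F$, initially empty. When the tracker is handed $j$, it first adds $j$ to $F$ if $x_j\leq y_j-3w_i$. If now $\beta(F)\leq3/4$, it hands $j$ to the join of the descents. Otherwise the stage is \emph{completed}. In that case, let $z$ be the coordinatewise minimum of all the tracker's quotes during the stage. The tracker adds $z_j-y_s$ to $\Lambda(j,s)$ for all $j,s\in\St$, adds the reserve of $F$ to the main join, and sets $y:=z$.

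\medskip
This finishes the construction. All members quote at most $W$, so the quote of the main join lies between $0$ and $W$.

The idea is that the scout protects $V$ until most of the weight of $V$ is lined up just below one of its ceilings. Then the tracker based at that ceiling takes over. In each stage, either a reserve becomes able to protect $V$, or the marks approximate some difference $V_j-V_s$ better than before, or the alignment becomes twice as accurate. The last two outcomes cannot go on forever.

\begin{lemma}
\label{lmm:cost}
The main join creates at most $6307n^7L^6$ subguards, and it has cost $Q_d$.
\end{lemma}

\begin{proof}
A descent is only handed states at which its quote is positive. Hence it moves in coordinate $j$ only when $u_j>w$, and the move lowers $u_j$ by at least $w/2$. So a descent of width $w_0$ makes at most $2n\kappa$ moves. In particular, the scout has at most $17nL$ ceilings, and there are at most $17nL$ trackers.

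A tracker has at most $(n^2K+1)K\leq2n^2L^2$ stages, and this also bounds the size of each $\Lambda(j,s)$. For $\ell\geq1$, the positive values allowed for $j$ in $\Delta_\ell$ therefore lie in at most $2n^3L^2$ intervals of length $22w_\ell$. Each interval contains at most $45$ of the successive values of $u_j$. So $\Delta_\ell$ makes at most $n(1+90n^3L^2)$ moves. It follows that every descent creates at most $92n^4L^2$ subguards. A stage has at most $2L$ descents and one reserve, so it creates at most $185n^4L^3$ subguards. The total is at most $17nL(1+370n^6L^5)\leq6307n^7L^6$.

Let $J$ be the set of states handed to the main join, and assume $\beta(J)\leq1$. We check that the cost condition applies to every subguard. This is clear for those of the scout and of $\Delta_i$, whose second weight is $\beta$. For $\ell<i$, the quote of $\Delta_\ell$ is at most $y-3w_i$. So $\Delta_\ell$ is only handed elements of $F$, and only while $\frac43\beta(F)\leq1$. For the reserve of $F$, we have $F\subseteq J$ and $\beta(F)>3/4$, so $\beta^F(J)\leq1$ by \eqref{eqn:reserve}.

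Every objection reaches a subguard, causes a move, or completes a stage. The last two events each create a subguard. Hence the number of objections is at most $6307n^7L^6(Q_{d-1}+1)\leq(4nL)^7Q_{d-1}=Q_d$.
\end{proof}

We turn to safety. In the next two lemmas, we consider a tracker based at $y^0$ and a vector $V\leq y^0$ that survives in it. We denote $R:=\{j\mid V_j>-\infty\}$ and assume that $\alpha(R)\leq1$.

\begin{lemma}
\label{lmm:running}
As long as the tracker is running, its quote is at least $V-W/2$.
\end{lemma}

\begin{proof}
Suppose that $V-c\leq y$ at the start of stage $i$, for an integer $c\geq0$. By Lemma~\ref{lmm:closure}, the vector $V-c-3w_i$ survives in $\Delta_0$. All ceilings of $\Delta_0$ are light for it, since $\alpha(R)\leq1$. By Lemma~\ref{lmm:descent}, all quotes of the stage, and hence also $z$, are at least
\[
V-c-3w_i-w_0/2\ \geq\ V-c-2w_0.
\]
Each pass begins with $c=0$. By induction on $i$, all quotes are at least $V-2Kw_0$, and $2Kw_0\leq2LW/\kappa\leq W/2$.
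\end{proof}

We say that $V$ is \emph{aligned} in stage $i$ when there is an integer $c\geq0$ such that the vector $y$ of that stage satisfies
\begin{equation}
\label{eqn:aligned}
V-c\leq y\qquad\text{and}\qquad\alpha(\{j\mid V_j-c\geq y_j-2w_i\})>\tfrac34.
\end{equation}
A triple $(j,s,\ell)\in R\times R\times\{1,\ldots,K\}$ is \emph{known} when $\Lambda(j,s)$ has an element within $6w_\ell$ of $V_j-V_s$. A known triple stays known. The following lemma is the heart of the argument.

\begin{lemma}
\label{lmm:progress}
Suppose that $V$ is aligned in stage $i$, and that this stage is completed with $\alpha(F\cap R)>1/4$. Then either a new triple becomes known at the end of the stage, or $i<K$ and $V$ is aligned in stage $i+1$.
\end{lemma}

\begin{proof}
Take $c$ as in \eqref{eqn:aligned}. Denote $U:=V-c$ and $P:=\{j\mid U_j\geq y_j-2w_i\}\subseteq R$. Fix any $s\in P$, so that $0\leq y_s-U_s\leq2w_i$. Denote
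\[
e_j:=U_j-z_j,\qquad e:=\max_je_j.
\]
Since $\alpha(P)+\alpha(F\cap R)>1\geq\alpha(R)$, there is $j\in P\cap F$. It satisfies $z_j\leq y_j-3w_i$ and $U_j\geq y_j-2w_i$. Hence
\begin{equation}
\label{eqn:lower}
e\geq w_i.
\end{equation}

For an integer $\theta\geq0$, define $U^\theta:=(U-\theta)|_{\{j\mid e_j>\theta\}}$. Every quote of the tracker in this stage is at least $z$. By Lemma~\ref{lmm:closure}, it follows that $U^\theta$ survives in each of $\Delta_0,\ldots,\Delta_i$. Moreover,
\begin{equation}
\label{eqn:implication}
\text{if all quotes of $\Delta_\ell$ are at least $U^\theta-w_\ell/2$, then $e\leq\theta+w_\ell/2$.}
\end{equation}
Indeed, in that case $z\geq U^\theta-w_\ell/2$, which says that $e_j\leq\theta+w_\ell/2$ whenever $e_j>\theta$.

Call $\ell\in\{0,\ldots,i\}$ \emph{ready} when either $\ell=0$, or $(j,s,\ell)$ is known at the start of the stage for every $j$ with $e_j>0$. If $\ell$ is ready and $0\leq\theta\leq3w_i$, then the finite entries of $U^\theta$ are allowed in $\Delta_\ell$. This is trivial for $\ell=0$. For $\ell\geq1$, take the mark $m$ which makes $(j,s,\ell)$ known. Then \eqref{eqn:allowed} holds, because
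\[
|U_j-\theta-y_s-m|\ \leq\ |V_j-V_s-m|+(y_s-U_s)+\theta\ \leq\ 6w_\ell+2w_i+3w_i\ \leq\ 11w_\ell.
\]

Suppose that $\ell<i$ is ready. The vector $U^{3w_i}$ is at most the starting point of $\Delta_\ell$, and all ceilings of $\Delta_\ell$ are light for it. Lemma~\ref{lmm:descent} and \eqref{eqn:implication} give
\begin{equation}
\label{eqn:upper}
e\leq3w_i+w_\ell/2\leq2w_\ell.
\end{equation}

There are now two cases. First, suppose that some $\ell\leq i$ is not ready, and take the least one. Then $\ell\geq1$, and there is $j$ with $e_j>0$ for which $(j,s,\ell)$ is not known. Applying \eqref{eqn:upper} to $\ell-1$, we get $e_j\leq4w_\ell$. The new mark in $\Lambda(j,s)$ is
\[
z_j-y_s=(V_j-V_s)-e_j-(y_s-U_s).
\]
It is within $4w_\ell+2w_i\leq6w_\ell$ of $V_j-V_s$, so $(j,s,\ell)$ becomes known.

Second, suppose that every $\ell\leq i$ is ready. By \eqref{eqn:lower}, and by \eqref{eqn:upper} applied to $i-1$, the integer $\theta:=e-w_i$ lies in $[0,3w_i]$. So the finite entries of $U^\theta$ are allowed in $\Delta_i$, and also $U^\theta\leq y$. If all ceilings of $\Delta_i$ were light for $U^\theta$, then Lemma~\ref{lmm:descent} and \eqref{eqn:implication} would give $e\leq\theta+w_i/2<e$. So some ceiling is not light. Since the first weight of $\Delta_i$ is $\frac43\alpha$, this implies $w_i>1$ and
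\[
\alpha(\{j\mid e_j>e-w_i\})>\tfrac34.
\]
In particular $i<K$. We have $V-(c+e)\leq z$, and every $j$ in the displayed set satisfies $V_j-(c+e)>z_j-w_i=z_j-2w_{i+1}$. Thus $V$ is aligned in stage $i+1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prp:guard}]
By Lemma~\ref{lmm:cost}, only the safety of the main join remains. Fix a moment of time and a surviving $V\leq W$ for which $R:=\{j\mid V_j>0\}$ has $\alpha(R)\leq1$. All quotes of the join are non-negative. So by Lemma~\ref{lmm:closure}b, $V|_R$ also survives, and it is enough to prove the claim for $V|_R$. We therefore assume $V=V|_R$, and look for a member whose quote is at least $V-W/2$.

Suppose that the reserve of a set $F$ with $\alpha(F\cap R)\leq1/4$ has been added. Then $\alpha^F(R)\leq1$ by \eqref{eqn:reserve}, and this reserve is such a member. So we may assume that every stage completed so far had $\alpha(F\cap R)>1/4$.

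If all ceilings of the scout so far are light for $V$, then the scout is such a member, by Lemma~\ref{lmm:descent}. Otherwise, let $y^0$ be its first ceiling that is not light. By the same lemma $V\leq y^0$, and by the definition of lightness $\alpha(\{j\mid V_j>y^0_j-w_0\})>3/4$. Consider the tracker based at $y^0$. Since $w_0=2w_1$, the vector $V$ is aligned in the first stage of each of its passes. By Lemma~\ref{lmm:progress}, each completed pass makes a new triple known. There are at most $n^2K$ triples, so this tracker has not completed $n^2K+1$ passes. It is therefore still running, and Lemma~\ref{lmm:running} shows that it is the required member.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:search}]
Take $\alpha_j=\beta_j=1/n$ and $d=5\lceil\log n\rceil$. Since $(4/3)^5>4$, we have $\alpha_j\beta_j>(3/4)^d$. Proposition~\ref{prp:guard} gives a guard of width $N$, floor $0$ and cost $Q_d=Q(n,L)$. Both weight conditions in Definition~\ref{def:guard} hold automatically.

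Post the quotes of this guard, hand it the replies, and stop as soon as some coordinate of the quote is $0$. This happens after at most $Q(n,L)$ replies, since otherwise the guard could receive one more objection than its cost allows. If some $V$ with $N/2<V\leq N$ survived until then, safety would give $x\geq V-N/2>0$. So each such $V$ has been refuted, which implies the second property.

By Lemma~\ref{lmm:cost}, the recursion creates at most $Q(n,L)$ guards in total. Each of them stores polynomially many numbers in $n$ and $L$, and a reply can be processed by traversing all the guards a bounded number of times. This gives the bound on the number of operations.
\end{proof}

\section{Appendix: Gamblers}
\label{sec:gamblers}

In this section we use the environment as the source of replies in Theorem~\ref{thm:search}. Denote $A:=|\Ac|$. The only external fact we need is Ville's inequality (see e.g.\ \cite{Durrett}): a non-negative supermartingale with constant initial value $Y_0$ ever reaches the level $y>0$ with probability at most $Y_0/y$.

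A \emph{gambler} with learning rate $\eta\in(0,1]$ keeps a weight for each action, initially $1$. When called, it draws an action $a$ from the distribution $\xi$ proportional to the weights. It then observes a loss $\ell\in[0,1]$ and divides the weight of $a$ by $1+\eta\ell/\xi(a)$. This is a variant of exponential weights with implicit exploration \cite{Neu}. The following guarantee is of a standard kind, and we prove it for completeness.

\begin{lemma}
\label{lmm:bandit}
Suppose that whether the gambler is called at a given step is determined by the history. Let $\ell_i$ be the loss at its $i$-th call, and let $\bar\ell_i(a)$ be the expectation of this loss given the history, if action $a$ is taken. For any $\iota>0$, with probability at least $1-A^2e^{-\iota}$, for all $a\in\Ac$ and after any number $\tau$ of calls,
\begin{equation}
\label{eqn:bandit}
\sum_{i\leq\tau}\bigl(\ell_i-\bar\ell_i(a)\bigr)\leq4\eta A\tau+\frac{\iota}{\eta}.
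\end{equation}
\end{lemma}

\begin{proof}
Consider one call. Let $\xi,\xi'$ be the distributions before and after it, $b$ the action drawn, and $X:=\eta^2\ell^2/(\xi(b)+\eta\ell)$. Then $0\leq X\leq\eta$, and the conditional expectation of $X$ is at most $\eta^2A$. The total weight is multiplied by
\[
1-\xi(b)+\frac{\xi(b)}{1+\eta\ell/\xi(b)}=1-\eta\ell+X\leq e^{-\eta\ell+X}.
\]
Using $e^X\leq1+2X$, we get for every $a$
\[
e^{\eta\ell}\,\frac{\xi(a)}{\xi'(a)}\ \leq\ e^X\left(1+\frac{\eta\ell\,\mathbf{1}_{b=a}}{\xi(a)}\right)\ \leq\ 1+2X+(1+2\eta)\frac{\eta\ell\,\mathbf{1}_{b=a}}{\xi(a)}.
\]
The conditional expectation of the right hand side is at most $1+\eta\bar\ell(a)+4\eta^2A$. Let $\xi_\tau$ be the distribution after $\tau$ calls. It follows that
\[
\sum_{a\in\Ac}\frac{1}{\xi_\tau(a)}\exp\Bigl(\eta\sum_{i\leq\tau}\bigl(\ell_i-\bar\ell_i(a)\bigr)-4\eta^2A\tau\Bigr),
\]
held constant between calls, is a non-negative supermartingale with initial value $A^2$. By Ville's inequality it stays below $e^\iota$ with probability at least $1-A^2e^{-\iota}$. Since $\xi_\tau(a)\leq1$, this gives \eqref{eqn:bandit}.
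\end{proof}

The agent divides time into consecutive \emph{epochs} of lengths $N=2^L$, for $L=1,2,\ldots$, and starts its computation afresh in each epoch. The environment is not reset. Fix an epoch and denote $\iota:=\ln(A^2N^2/\delta)>1$.

A \emph{candidate} is a pair $(k,D)$ of positive integers. With $n:=n_k$ and $Q:=Q(n,L)$, its parameters are
\begin{equation}
\label{eqn:parameters}
\omega:=\frac{\sqrt N}{k^2D^2},\qquad B:=\frac{\omega}{2nQ},\qquad\eta:=\frac{5D\iota}{B},\qquad\epsilon:=\frac{4D}{N},\qquad\lambda:=\epsilon+20DA\eta.
\end{equation}
Here $\omega$ is the total amount that the candidate may lose, $B$ is the budget of one gambler, and $\lambda$ is the accuracy. The candidate is \emph{active} when $\lambda\leq1$. In that case $\eta\leq1$ and $200D^2A\iota nQ\leq\omega$.

\begin{definition}
A \emph{trial} of an active candidate $(k,D)$ with \emph{target} $v\in(0,1]$ runs the algorithm of Theorem~\ref{thm:search} on the state set of $\phi_k$. Each post $x$ starts a \emph{round} with prices $p:=\epsilon x$, which lie in $[0,4D]$. In a round, every state has a new gambler with learning rate $\eta$ and an account with initial balance $0$.

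When the current state is $s$, the gambler of $s$ chooses the action. If the reward is $r$ and the next state is $s'$, this gambler observes the loss $1-(r+p(s'))/(5D)$, and its balance changes by
\[
r+p(s')-p(s)-v.
\]
If the balance falls below $-B$, the round ends and $s$ is the reply to $x$. The trial \emph{fails} when the algorithm of Theorem~\ref{thm:search} stops.
\end{definition}

First we show that a trial earns its target, up to a bounded amount, whatever happens.

\begin{lemma}
\label{lmm:earn}
The total reward in the first $\tau$ steps of a trial is at least $v\tau-\omega$.
\end{lemma}

\begin{proof}
One step lowers a balance by at most $4D+1$, and the round ends as soon as a balance is below $-B$. So the sum of the balances in a round is always at least $-nB-4D-1$. The prices telescope, so this sum differs by at most $4D$ from the sum of $r-v$ over the steps of the round. There are at most $Q$ rounds. The total shortfall is therefore at most $Q(nB+9D)=\omega/2+9DQ\leq\omega$.
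\end{proof}

Let $\mathcal{G}$ be the event that \eqref{eqn:bandit} holds for every gambler that is ever called, in every epoch. At most one gambler is called for the first time at any given step. We apply Lemma~\ref{lmm:bandit} conditionally on the history at that step, and take a union bound over the $N$ steps of each epoch. This gives
\begin{equation}
\label{eqn:good}
\Pr[\mathcal{G}]\geq1-\sum_{L\geq1}2^L\cdot\frac{\delta}{4^L}=1-\delta.
\end{equation}
Note that $\mathcal{G}$ does not refer to any model. Next we show that on this event, an attainable target is never abandoned.

\begin{lemma}
\label{lmm:no_failure}
Suppose that the environment satisfies a model $M$ over $\phi_k$ that guarantees $g$ with span $D$. On $\mathcal{G}$, no trial of $(k,D)$ with target $v\leq g-\lambda$ fails.
\end{lemma}

\begin{proof}
Let $V$ be as in Definition~\ref{def:guarantee}, and define the integer vector
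\[
\tilde V(s):=N-\left\lfloor\frac{D-V(s)}{\epsilon}\right\rfloor.
\]
Then $3N/4\leq\tilde V\leq N$, and all entries of $\epsilon\tilde V-V-3D$ lie in $[0,\epsilon)$. By Theorem~\ref{thm:search}, it is enough to show that the reply to a post $x$ never maximizes $\tilde V-x$.

Let $s$ be a maximizer. Then for all $s'$
\[
p(s')-p(s)\ \geq\ \epsilon\tilde V(s')-\epsilon\tilde V(s)\ \geq\ V(s')-V(s)-\epsilon.
\]
Let $\pi$ attain the maximum in $(\Bl_MV)(s)$. For every $q\in M(s)$ we get
\[
\E_{a\sim\pi,\ (r,s')\sim q(a)}\bigl[r+p(s')-p(s)-v\bigr]\ \geq\ g-\epsilon-v\ \geq\ 20DA\eta.
\]
Since the environment satisfies $M$, this applies at every call of the gambler of $s$. Average \eqref{eqn:bandit} over $a\sim\pi$ and multiply by $5D$. We find that the balance of this gambler after $\tau$ calls is at least
\[
20DA\eta\tau-5D\Bigl(4\eta A\tau+\frac{\iota}{\eta}\Bigr)=-B.
\]
So $s$ is not the reply.
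\end{proof}

\section{Appendix: Proof of Main Theorem}
\label{sec:main}

It remains to choose the targets within an epoch. An \emph{attempt} with target $v\in(0,1]$ goes through the active candidates in a fixed order, and runs a new trial of each of them with target $v$ until that trial fails. The attempt \emph{fails} when all these trials have failed. An attempt with target $v\leq0$ repeats some fixed action and never fails.

Denote $\Omega:=3\sqrt N$. The sum of $\omega$ over all candidates is $(\pi^2/6)^2\sqrt N\leq\Omega$. By Lemma~\ref{lmm:earn},
\begin{equation}
\label{eqn:attempt}
\text{the reward in the first $\tau$ steps of an attempt is at least $v\tau-\Omega$.}
\end{equation}
Let $g^*\in[0,1]$ be the supremum of $0$ and of all the numbers $g-\lambda$, where $\lambda$ is the accuracy of an active candidate $(k,D)$, and the environment satisfies a model over $\phi_k$ that guarantees $g$ with span $D$. By Lemma~\ref{lmm:no_failure}, on $\mathcal{G}$ every failed attempt has target $v\geq g^*$.

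Ordinary binary search for $g^*$ is not available, because an attempt that succeeds for a while may still fail later. Instead, the agent keeps an upper bound $u$ and a gap $\gamma$, both equal to $1$ at the start of the epoch. It repeatedly runs an attempt with target $u-\gamma$ for at most $\lceil\Omega/\gamma\rceil$ steps.
\begin{itemize}
\item If the attempt fails within this time, the agent sets $u:=u-\gamma$ and then doubles $\gamma$.
\item Otherwise the attempt \emph{expires}, and the agent halves $\gamma$.
\end{itemize}
This completes the description of the agent. The point of the rule is that if the adversary forces many attempts, then most of them had targets well above $g^*$, and have paid for themselves.

\begin{lemma}
\label{lmm:targets}
On $\mathcal{G}$, for every $t\leq N$, the reward in the first $t$ steps of the epoch is at least $g^*t-(12L+15)\Omega$.
\end{lemma}

\begin{proof}
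We consider only what happens during these $t$ steps. An attempt can fail only if $\gamma<u\leq1$. Since $\gamma$ is a power of two, it follows that $\gamma\leq1$ at all times. Hence there are no more failures than expirations. On $\mathcal{G}$ we always have $u\geq g^*$.

By \eqref{eqn:attempt}, an attempt that lasts $\tau$ steps falls short of $g^*\tau$ by at most
\begin{equation}
\label{eqn:shortfall}
\Omega+\tau\bigl(\gamma-(u-g^*)\bigr).
\end{equation}
We always have $\tau\gamma\leq\Omega+\gamma\leq2\Omega$. So \eqref{eqn:shortfall} is at most $3\Omega$ for the last attempt, if it is unfinished. It is at most $\Omega$ for a failed attempt, and we account for all the failures by charging an extra $\Omega$ to each expiration.

Consider an expiration with gap $\gamma$ that is followed by exactly $i$ further expirations with the same gap. Between any two of these there is a failure with gap $\gamma/2$, which lowers $u$ by $\gamma/2$. So $u-g^*\geq i\gamma/2$ during the attempt under consideration, and its total charge is at most
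\[
2\Omega+\tau\gamma(1-i/2),\qquad\text{where }\Omega\leq\tau\gamma\leq2\Omega.
\]
For $i=0,\ldots,5$ this is at most $4\Omega$, $3\Omega$, $2\Omega$, $\frac32\Omega$, $\Omega$ and $\frac12\Omega$ respectively. For $i\geq6$ it is non-positive. Each value of the gap therefore contributes at most $12\Omega$. An expiration requires $1/N\leq\gamma\leq1$, which leaves at most $L+1$ values.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By \eqref{eqn:good}, we may assume that $\mathcal{G}$ holds. Let $k,D,g$ be as in the theorem, and consider the first $t$ steps of an epoch. If $(k,D)$ is active in this epoch, then $g\leq g^*+\lambda$ by the definition of $g^*$. If it is not active, the same holds because $g\leq1<\lambda$. By Lemma~\ref{lmm:targets} and \eqref{eqn:parameters}, the reward in these steps falls short of $gt$ by at most
\[
\lambda N+(12L+15)\Omega\ =\ 4D+\bigl(200k^2D^4A\,\iota\,n_kQ(n_k,L)+36L+45\bigr)\sqrt N.
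\]
The epochs that meet the first $T$ steps have $N\leq2T$ and $L\leq2\log T$. For these epochs,
\[
\iota=O\Bigl(\log T\cdot\ln\frac{A}{\delta}\Bigr),\qquad Q(n_k,L)\leq(8n_k\log T)^{35\lceil\log n_k\rceil+7}.
\]
We sum over at most $2\log T$ epochs. Since $n_k\log T\geq2$ and $\log n_k\geq1$, all absolute constants and all remaining factors of $n_k$ and $\log T$ can be absorbed into $(n_k\log T)^{C\log n_k}$. This gives \eqref{eqn:main}.

Finally, consider the running time in one epoch. An active candidate satisfies
\[
k^2D^4A\,n_kQ(n_k,L)\leq\sqrt N.
\]
So there are at most $N$ active candidates, and they can be listed in $N^{O(1)}$ operations. By Theorem~\ref{thm:search}, the search in any one trial takes $N^{O(1)}$ operations. Every expired attempt lasts at least one step, and there are no more failures than expirations, so there are at most $2N+1$ attempts. Each step calls at most one gambler, at a cost of $O(A)$ operations, and evaluates at most one state map on two histories. The first $T$ steps therefore take $T^{O(1)}$ operations and at most $2T$ evaluations.
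\end{proof}

\section{Appendix: Communicating Models}
\label{sec:examples}

\begin{proof}[Proof of Example~\ref{exm:communicating}]
We use the usual vanishing discount argument. The operator $\Bl_M$ is monotone and commutes with the addition of constants, so it is non-expansive in the maximum norm. For $\gamma\in(0,1)$, let $V_\gamma$ be the unique solution of $V_\gamma=\Bl_M(\gamma V_\gamma)$. It satisfies $0\leq V_\gamma\leq1/(1-\gamma)$.

Fix $s^*$ and the corresponding $H$, and denote $U:=V_\gamma(s^*)-H$. For $s\neq s^*$ we have $H(s)\geq1$, and
\[
\Bl_M(\gamma U)(s)\ \geq\ \gamma V_\gamma(s^*)-\gamma\bigl(H(s)-1\bigr)\ \geq\ U(s).
\]
Suppose that $c:=\max(U-V_\gamma)$ is positive. Then it is attained at some $s\neq s^*$, and $U(s)\leq\Bl_M(\gamma U)(s)\leq V_\gamma(s)+\gamma c$, which is a contradiction. Hence $V_\gamma\geq V_\gamma(s^*)-D$ for every $s^*$.

It follows that $U_\gamma:=V_\gamma-\min V_\gamma$ takes values in $[0,D]$. With $g_\gamma:=(1-\gamma)\min V_\gamma\in[0,1]$, we have $U_\gamma+g_\gamma=\Bl_M(\gamma U_\gamma)$. Any limit point of $(U_\gamma,g_\gamma)$ as $\gamma\to1$ is the required solution.
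\end{proof}

\end{document}
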